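# The Limits of Model Checking Monadic Linear Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozzano, Delzanno and Martelli proved that provability is decidable for monadic LO∀. This is the linear logic programming language with goal connectives ⅋, & and ∀, predicates of arity at most one, and no function symbols. They suggested extending their method to further connectives. We determine how far decidability extends.

A single occurrence of ⊕, ∃ or ⊗ in a monadic LO∀ program makes provability undecidable, although weakening remains admissible. In contrast, monadic programs remain decidable when their goals nest ⅋ and ∀ freely with ⊕, ∃ and ?, or alternatively with & and ?. These two languages, and monadic LO∀ itself, are complete for double Ackermann time. The hardness is inherited from ν-Petri nets.

Combined with earlier results, this settles decidability of monadic programs for all 256 subsets of the goal connectives ∀, &, ?, ⊕, ∃, ⊗, **1**, !. Some cases with neither ∀ nor & rely on a recent preprint on multiplicative exponential linear logic.

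## 1 Introduction

In the language LO (Andreoli and Pareschi 1991), a multiset of atoms is a state of a concurrent system, a clause is a transition, and a proof is an execution. The connective ⅋ composes processes, & forks an execution, and ⊤ accepts any state. In the extension LO∀, a universal goal creates a fresh name. A safety property then says that a certain goal has no proof.

**Monadic Specifications.** Bozzano, Delzanno and Martelli (2004), hereafter BDM, gave a bottom-up evaluation procedure for LO∀. They proved that it terminates on monadic programs. The provable multisets of atoms are closed under instantiation and weakening, and on monadic multisets these operations generate a well quasi-ordering. BDM give no complexity bound, and they name languages with more connectives as a direction for further work.

Both ingredients of their proof survive the addition of ⊕, ∃ and ⊗ to goals. In the propositional case, moreover, decidability survives too (Kopylov 1995). One might therefore expect the monadic theorem to extend. We show that it does not.

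**Suspended Goals.** The connectives of LO∀ are *asynchronous* in the sense of Andreoli (1992): they can be decomposed as soon as they appear. A *synchronous* goal, such as G₁ ⊕ G₂, may have to wait in the context. If it has two free variables, it ties two names together while it waits. Decidability depends on whether a program can check which names were tied together.

**Our Contribution.** Let LO[K] be the language whose goals use atoms, ⊤, ⊥, ⅋ and the connectives in K. Thus LO∀ is LO[∀,&]. The following statements concern monadic programs without function symbols.

1. Provability is undecidable for LO[∀,⊗], LO[∀,&,⊕] and LO[∀,&,∃], even with one occurrence of the last connective (Theorem 4.1).

2. We define *tame* programs, which include monadic LO∀ and monadic LO[∀,⊕,∃,?]. Their suspended goals may have any number of free variables, but may branch only on subformulas with at most one. Provability for tame programs is complete for the double Ackermann class **F**_{ω·2} (Theorem 6.7). By item 1, the bound of one variable cannot be raised to two, either for & or for ⊗.

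3. There are exactly four maximal decidable sets of connectives (Theorem 7.2):

   {∀, &, ?},  {∀, ⊕, ∃, ?},  {&, ⊕, ∃, ⊗, ?},  {⊕, ∃, ⊗, **1**, !, ?}.

   The last two reduce to known propositional results, and undecidability in the presence of **1** or ! uses known encodings. In particular, the theorem of BDM extends to the one asynchronous connective it omits, namely ?, and to none of ⊕, ∃, ⊗, **1**, !.

### 1.1 Outline of the Paper

Section 2 discusses related works and Section 3 defines the languages. Section 4 contains the undecidability constructions. Section 5 gives a bottom-up semantics for tame programs, and Section 6 bounds its convergence. Section 7 assembles the classification and Section 8 concludes. Notations are collected in Appendix A, and some proofs are deferred to Appendix B.

## 2 Related Works

Monadic LO[∀] is closely related to ν-Petri nets, whose tokens carry one name each. Reachability in these nets is undecidable (Rosa-Velardo and de Frutos-Escrig 2011), and coverability is **F**_{ω·2}-complete (Lazić and Schmitz 2016). Di Cosmo, Mal and Prince (2026) extend the latter result to restricted transfers. These models have neither branching nor tokens with several names.

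Our complexity lower bound is a direct translation of that of Lazić and Schmitz. The two-level count in Section 6 adapts their argument on star-monotone descending chains. The new ingredient is an ordering under which that argument applies to tuples of names. We also carry it through branching rules, as Lazić and Schmitz (2021) did for vector addition systems without names.

Multiset rewriting with fresh names and predicates of unrestricted arity is undecidable (Durgin et al. 1999). A seminar abstract (University of Pennsylvania, n.d.), which we believe is due to Kanovich, announces undecidability for function-free monadic Horn linear logic. In the presence of weakening, the results announced there use a binary predicate or a function symbol. Theorem 4.1 uses neither.

The idea of replacing a binary predicate by a compound of unary ones goes back to Kripke (1962), for modal logic. Our one-variable condition resembles the monodic restriction of Hodkinson, Wolter and Zakharyaschev (2000). Using & to perform a test on a side branch is due to Lincoln et al. (1992).

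Without ∀ the problems become propositional. Propositional linear logic is undecidable (Lincoln et al. 1992), and its affine version is decidable (Kopylov 1995). A preprint of Bizière, Leroux and Sutre (2026), combined with de Groote, Guillaume and Salvati (2004), shows that provability in propositional multiplicative exponential linear logic (MELL) is decidable. We use this result only for the fourth set in Theorem 7.2.

## 3 The Languages LO[K]

Throughout, a term is a variable or a constant. A *fact* is a finite multiset of atoms, which we identify with their ⅋-disjunction.

**Definition 3.1 (Programs).** Let K ⊆ {∀, &, ?, ⊕, ∃, ⊗, **1**, !}. The goals of LO[K] are built from atoms, ⊤ and ⊥ using ⅋ and the members of K. A program is a finite set of clauses H ⟜ G, where H is a fact and G is a goal. Free variables of clauses are universally quantified. A program is *monadic* if all its predicates have arity at most one. A goal or program is *affine* if it contains neither **1** nor !.

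We omit the constant **0**, which behaves like an atom occurring in no head.

For a program P and a multiset of goals Δ, we write P ⊢ Δ, or just ⊢ Δ, if Δ has a proof by the following rules.

| Conclusion | Premises |
|---|---|
| ⊤, Δ | none |
| ⊥, Δ | Δ |
| G₁ ⅋ G₂, Δ | G₁, G₂, Δ |
| G₁ & G₂, Δ | G₁, Δ and G₂, Δ |
| ∀x.G, Δ | G[u/x], Δ, with u a variable not free in the conclusion |
| G₁ ⊕ G₂, Δ | Gᵢ, Δ, for one i |
| ∃x.G, Δ | G[t/x], Δ, for one term t |
| G₁ ⊗ G₂, Δ₁, Δ₂ | G₁, Δ₁ and G₂, Δ₂ |
| ?G, Δ | one of: Δ; or G, Δ; or ?G, ?G, Δ |
| **1** | none |
| !G, ?Δ | G, ?Δ |
| Hθ, Δ (backchaining) | Gθ, Δ, for a clause H ⟜ G of P |

By the focusing theorem (Andreoli 1992), P ⊢ Δ holds exactly when Δ follows in linear logic from the clauses of P, each prefixed by !. The *provability problem* asks whether P ⊢ A, given P and a fact A.

A proof is *normal* if, whenever a sequent contains goals with main connective ⊤, ⊥, ⅋, & or ∀, one of them is principal. For K = {∀,&}, normal proofs are the non-ground proofs of BDM, with eigenvariables written as variables.

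**Lemma 3.2.**

1. If ⊢ Δ, then ⊢ Δθ by a proof of no greater height.
2. The rules for ⊥, ⅋, & and ∀ are invertible without increase of height. Every provable sequent has a normal proof.
3. If P and Δ are affine and ⊢ Δ, then ⊢ Δ, Δ′.

*Proof.* See Appendix B. ∎

## 4 Simulating Counter Machines with Unary Predicates

A two-counter machine has finitely many labels, including ℓ₀ and *halt*. Every label ℓ other than *halt* carries one instruction, of one of two kinds:

- increment counter i and go to ℓ′;
- if counter i is zero go to ℓ″, otherwise decrement it and go to ℓ′.

It is undecidable whether *halt* is reached from (ℓ₀,0,0) (Minsky 1967).

We store a counter as a linked list of names ending in a constant o. A link from x to y is a suspended goal E(x,y). The labels and the symbols w_{ℓ,i} are nullary predicates. The three encodings share the following clauses.

1. ℓ ⅋ cᵢ(x) ⟜ w_{ℓ′,i} ⅋ push(x), for each increment.
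2. ℓ ⅋ cᵢ(x) ⟜ w_{ℓ′,i} ⅋ pop(x), for each test.
3. ℓ ⅋ cᵢ(o) ⟜ ℓ″ ⅋ cᵢ(o), for each test.
4. w_{ℓ,i} ⅋ ret(x) ⟜ ℓ ⅋ cᵢ(x), for all ℓ and i.
5. push(y) ⟜ ∀x.(ret(x) ⅋ E(x,y)).
6. halt ⟜ ⊤.

They differ in the choice of E and in the clauses that read it.

**Encoding (a).** Let E(x,y) = p(x) ⊗ ret(y), and add

> pop(x) ⅋ p(x) ⟜ ⊤.

**Encoding (b).** Let E(x,y) = s(x) ⊕ (p(x) & ret(y)), and add

> pop(x) ⟜ s′(x) & p′(x),
>
> s(x) ⅋ s′(x) ⟜ ⊤,
>
> p(x) ⅋ p′(x) ⟜ ⊤.

**Encoding (c).** Let E(x,y) = ∃z.((left(z) ⅋ s(x)) & (right(z) ⅋ (p(x) & ret(y)))). Add the clauses of (b) and, for two new constants a and b,

> left(b) ⟜ ⊤,  right(a) ⟜ ⊤.

In (b), the request pop(x) forks the proof. One branch needs the left disjunct of the link from x, and the other needs the right disjunct. So a link that is opened before it is requested becomes useless.

**Theorem 4.1 (Undecidability).** In each encoding, ⊢ ℓ₀, c₁(o), c₂(o) holds if and only if the machine halts. Hence provability is undecidable for monadic LO[∀,⊗], LO[∀,&,⊕] and LO[∀,&,∃], even for programs with a single occurrence of ⊗, ⊕ and ∃, respectively.

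*Proof. If part.* Each encoding has the following property:

> if ⊢ ret(y), Δ, then ⊢ pop(x), E(x,y), Δ.  (R)

In (a), apply the ⊗ rule and send only pop(x) to the left premise.

In (b), backchain on pop(x). On the branch with s′(x), choose s(x) and close. On the branch with p′(x), choose p(x) & ret(y). The premise with p(x) closes, and the other follows from ⊢ ret(y), Δ by weakening.

In (c), the witness a closes the second conjunct and leaves s(x). The witness b closes the first conjunct and leaves p(x) & ret(y). Each adds one harmless atom, so the proof for (b) applies.

Represent the value n of counter i by cᵢ(uₙ), E(uₙ,uₙ₋₁), …, E(u₁,u₀), with u₀ = o. An increment is simulated by clauses 1, 5 and 4. A decrement is simulated by clause 2, property (R) and clause 4. A successful zero test uses clause 3, and clause 6 ends the proof.

*Only if part.* Take a normal proof with pairwise distinct eigenvariables. We follow one branch from the root, inspecting it whenever all goals with main connective ⅋, & or ∀ have been decomposed.

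A *name* is o or an eigenvariable created on this branch. Put val(o) = 0. When clause 5 creates x from push(y), put val(x) = val(y) + 1, and call E(x,y) *the link of x*.

A *control* is a fact over names of one of the forms

> ℓ, c₁(u₁), c₂(u₂)  or  w_{ℓ,i}, c_{3−i}(u), R(v),

where R is push, ret, pop, s′ or p′. We call R(v) the *request*. A control describes a triple (ℓ,n₁,n₂). An atom cⱼ(u) gives nⱼ = val(u). The request gives nᵢ = val(v) + 1 for push, val(v) for ret, and val(v) − 1 for the other three.

A control is *correct* if its triple is a reachable configuration or has an entry −1. Clauses 1–5 preserve correctness. So does replacing a request pop(x) or p′(x) by ret(y) when E(x,y) is the link of x, because the triple does not change. If a correct control contains *halt*, its entries are nonnegative, and so the machine halts.

The branch is finite. It therefore suffices to choose it so that the control stays correct and no clause with body ⊤ is applicable except clause 6.

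*Encoding (a).* We first prove a claim.

> Suppose a provable sequent consists of atoms and instances of E, has no nullary atom, and has at most one pop atom. Then it contains both p(v) and pop(v) for some v.

We use induction on a normal proof. Clauses 1–4 and 6 need a nullary atom. Clause 5 creates no p atom and no pop atom, so the inductive hypothesis gives the claim. The ⊗ rule is impossible, since by induction both premises would contain a pop atom. The remaining clause requires p(v) and pop(v). This proves the claim.

We now keep the current sequent included in a correct control plus a multiset of links. It then has no p atom, so the additional clause does not apply. Clauses 1–5 preserve this invariant.

Suppose the ⊗ rule is applied to the link of x. The sequent has at most one nullary atom, so one premise satisfies the hypotheses of the claim. The only p atom in either premise is p(x), on the left. Hence the request is pop(x), and it goes to the left. We follow the right premise, in which ret(y) has replaced it.

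*Encoding (b).* We keep the sequent equal to a correct control plus a *memory*. For each created name x, the memory contains exactly one of the link of x, s(x), p(x) and p′(x). It contains nothing else. We also maintain two conditions:

- if the request is s′(v), then p(v) is in the memory;
- if the request is p′(v), then p(v) is not in the memory.

Neither additional clause with body ⊤ is applicable. An atom s′(v) can only be the request, and then p(v) excludes s(v) from the memory. An atom p′(v), whether it is the request or in the memory, excludes p(v).

Clauses 1–5 preserve the invariant. In the other cases we proceed as follows.

- After backchaining on pop(v), follow s′(v) if p(v) is in the memory, and follow p′(v) otherwise.
- If the link of x is opened to the left, s(x) replaces it in the memory.
- If it is opened to the right and the request is not p′(x), follow p(x), which replaces the link.
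- If it is opened to the right and the request is p′(x), follow ret(y). This becomes the request, and p′(x) replaces the link.

Each case preserves the invariant.

*Encoding (c).* When a link is opened with witness t, follow the second conjunct if t = b, and the first otherwise. Then continue as in (b). The additional atoms are right(b) and atoms left(t) with t ≠ b. They match no clause head. ∎

**Remark 4.2.** These programs are affine and monadic. By Lemma 3.2 and the well quasi-ordering of BDM, the provable facts of each one have a finite symbolic representation. Theorem 4.1 shows that no algorithm computes it from the program.

## 5 A Bottom-up Semantics for Tame Programs

Each link in Section 4 branches on a subformula with two free variables. We now exclude this.

### 5.1 Splitting Suspended Goals

**Definition 5.1 (Tame Programs).** A goal is *splittable* if it is monadic and affine, and each of its subformulas G₁ & G₂ or G₁ ⊗ G₂ has at most one free variable. Variables bound outside the subformula count as free. A monadic program is *tame* if each clause body is built from splittable goals using ⅋, & and ∀.

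All monadic programs of LO[∀,&] and of LO[∀,⊕,∃,?] are tame.

**Example 5.2.** The classical treatment of monadic formulas, which pushes quantifiers inwards, is not available. Take the clauses p(x) ⟜ ∀u.t(u) and t(u) ⅋ r(u) ⟜ ⊤. The goal p(x) ⅋ q(y) ⅋ ∃z.r(z) is provable. The splittable goal ∃z.(p(x) ⅋ q(y) ⅋ r(z)) is not, because z must be chosen before u is created.

Instead we use the fact that two splittable goals G(x,y′) and G(x′,y), run in step, can do everything that G(x,y) does.

**Definition 5.3 (Bundles).** Given a goal G and a substitution σ, a *bundle* for Gσ is a nonempty multiset Gσ₁, …, Gσₘ such that each free variable x of G satisfies xσⱼ = xσ for some j.

**Lemma 5.4 (Splitting).** Let P and Δ be affine and G₁, …, Gₙ splittable. Let Γᵢ be a bundle for Gᵢσᵢ. If ⊢ G₁σ₁, …, Gₙσₙ, Δ, then ⊢ Γ₁, …, Γₙ, Δ.

*Proof.* By induction on the height of the proof. If Gᵢ has at most one free variable, then Γᵢ contains Gᵢσᵢ. We may count this goal as part of Δ, and add the rest of Γᵢ at the end by weakening. So assume that each Gᵢ has at least two free variables. It is then not atomic, and its main connective is ⅋, ⊕, ?, ∃ or ∀.

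Suppose the last rule acts on Δ, as backchaining must. Apply the inductive hypothesis to its premises and repeat the rule. For ⊗, each bundle goes to the side of the goal it replaces. For ∀, first rename the eigenvariable away from the bundles.

Otherwise the rule acts on some Gᵢσᵢ. Apply the same rule to every member of Γᵢ.

- For ⅋, we obtain a bundle for each component.
- For ⊕, ? and ∃, make the choice of the given proof in every member. We obtain bundles for the goals in the given premise.
- For ∀, rename the given eigenvariable u away from the bundles. Use u for the first member and other fresh variables for the rest. The result is a bundle, since the first member has the correct value for the newly freed variable.

In each case the inductive hypothesis applies. ∎

### 5.2 Flat Programs

Fix a tame program P. For each non-atomic splittable subformula G of a body, introduce a new predicate whose arguments are the free variables of G. Write [G] for the resulting atom, and put [G] = G for atomic G. The *meaning* of [G]θ is Gθ. Until the end of Section 6, facts may use these predicates, which need not be monadic.

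Decomposing a body by the rules for ⅋, & and ∀ yields multisets Γ₁, …, Γₘ of splittable goals, with eigenvariables ȳ.

**Definition 5.5 (Flat Program).** For each clause of P with head H and body decomposed as above, the program P♭ contains H ⟜ ∀ȳ.([Γ₁] & … & [Γₘ]). It also contains these clauses for the new predicates:

- [⊤] ⟜ ⊤ and [⊥] ⟜ ⊥;
- [G₁ ∘ G₂] ⟜ [G₁] ∘ [G₂], for ∘ ∈ {⅋, &, ⊗};
- [G₁ ⊕ G₂] ⟜ [Gᵢ], for i = 1, 2;
- [∀x.G] ⟜ ∀x.[G] and [∃x.G] ⟜ [G];
- [?G] ⟜ ⊥, [?G] ⟜ [G] and [?G] ⟜ [?G] ⅋ [?G].

Every clause has one of the two shapes below, where the Bᵢ are facts and m = 0 stands for ⊤. For a set X of facts, let T(X) contain the following facts.

- For H ⟜ ∀ȳ.(B₁ & … & Bₘ): every Hθ + C such that Bᵢθ + C ∈ X for all i. Here θ maps ȳ to distinct variables that occur neither in C nor in the images of the free variables of the clause.
- For H ⟜ B₁ ⊗ B₂: every Hθ + C₁ + C₂ such that Bᵢθ + Cᵢ ∈ X for i = 1, 2.

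Let D be the set of facts whose meaning is provable from P.

**Lemma 5.6.** D = ⋃ₖ Tᵏ(∅).

*Proof.* See Appendix B. ∎

A bundle for an atom R(t₁,…,tᵣ) is a nonempty multiset of R-atoms in which, for each position i, some member has tᵢ at position i.

**Definition 5.7 (Bundle Ordering and Stages).** Write A ≼ B if, for some substitution θ, the fact B includes a sum of bundles, one for each atom occurrence of Aθ. Let ↑ denote upward closure for ≼. Put

> U₀ = ∅,  U_{k+1} = ↑T(Uₖ).

The relation ≼ is a quasi-order, since substitution preserves bundles and bundles of bundles are bundles. It contains the ordering of BDM, that is, A ≼ Aθ + C. If A ≼ B and Z shares no variable with A, then A + Z ≼ B + Z.

By Lemmas 3.2 and 5.4, D is upward closed. So by Lemma 5.6, the Uₖ form an increasing chain with union D.

Let d be the number of pairs (R,J), where R is a predicate and J is a nonempty set of its argument positions. Let N bound d, the arities, the numbers of predicates and constants, the sizes of heads, and the numbers m above. We also take N larger than an absolute constant, as needed for the estimates in Section 6. It can be chosen at most exponential in the size of the input. Put nₖ = N^{3k}.

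**Lemma 5.8 (Small Facts).** Every fact in Uₖ includes a fact in Uₖ with at most nₖ atoms.

*Proof.* By induction on k. Let B lie above a member Hθ + C of T(Uₖ). Each premise includes a member of Uₖ with at most nₖ atoms. Keep only those atoms of C that occur in one of these members. This gives a member of T(Uₖ) that lies below B and has at most N + Nnₖ atoms. Every bundle includes a bundle with at most N members. So at most N(N + Nnₖ) ≤ n_{k+1} atoms of B are needed. ∎

## 6 Bounding the Evaluation

The termination argument of BDM does not apply to P♭. For a binary predicate R, the cycles R(x₁,x₂), …, R(xₙ,x₁) form an infinite antichain in their ordering. We prove convergence of the stages directly, with an explicit bound.

### 6.1 Profiles and Paddings

The *profile* of a variable x in a fact is a vector in ℕᵈ. Its entry (R,J) counts the R-atoms in which x occupies exactly the positions J.

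A *star* with centre x is a fact in which every atom contains x and every other argument is a variable occurring only once. Its profile is that of x. A sub-multiset of a star is a star of smaller or equal profile. If x has profile at least v in A, then a star of profile v can be instantiated to a sub-multiset of the atoms of A that contain x.

A *downset* is a nonempty downward closed subset of ℕᵈ.

**Definition 6.1 (Paddings).** Let S be a downset. An *S-padding* is a sum of stars with profiles in S and pairwise disjoint variables. Put A ∈ Uₖ(S) if A + Z ∈ Uₖ for some S-padding Z sharing no variable with A. We say that S is *settled at k* if D ⊆ Uₖ(S).

Paddings can always be renamed to use fresh variables. Hence Uₖ(S) is upward closed for ≼. Being settled is preserved when S or k grows. The downset {0} is settled at k exactly when Uₖ = D.

**Lemma 6.2.** If U_{k+1} ⊆ Uₖ(S), then S is settled at k.

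*Proof.* Suppose U_{j+1} ⊆ Uⱼ(S), and let A ∈ T(U_{j+1}). Each premise enters Uⱼ after adding an S-padding Zᵢ. Choose these paddings with fresh, disjoint variables, and let Z be their sum.

For a clause of the first shape, add Z to every premise. For a clause of the second shape, add Zᵢ to premise i. In both cases A + Z ∈ T(Uⱼ). Taking upward closures gives U_{j+2} ⊆ U_{j+1}(S).

Thus U_{j+1} ⊆ Uⱼ(S) for all j ≥ k. Since paddings can be added together, every Uⱼ is included in Uₖ(S). ∎

**Lemma 6.3.** Every downset unsettled at k is included in a maximal downset unsettled at k. If S is such a maximal downset, the minimal vectors outside S have norm at most nₖ.

*Proof.* Let S⁺ consist of the vectors that fall in S when every entry is truncated at nₖ. It is a downset including S.

Suppose A + Z ∈ Uₖ for an S⁺-padding Z. By Lemma 5.8, at most nₖ atoms of Z are needed, and these form an S-padding. Hence Uₖ(S⁺) = Uₖ(S), and S⁺ is unsettled at k whenever S is.

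There are finitely many sets of the form S⁺, which proves the first assertion. A maximal S equals S⁺, which proves the second. ∎

### 6.2 Convergence

We use the fast-growing functions F_α of Appendix A. The next lemma is a form of the standard bound for Dickson's Lemma (Figueira et al. 2011).

**Lemma 6.4.** Let α ∈ {2, ω+1} and c ≥ max(e,1). If v₀, …, v_{r−1} is a bad sequence in ℕᵉ with ‖vᵢ‖ ≤ F_α^i(c), then F_α^{r+1}(c) ≤ F_{α+e+1}(c).

*Proof.* See Appendix B. ∎

**Proposition 6.5.** Let k ≥ N, and let S be a maximal downset unsettled at k. Then S is settled at F_{ω+1}(k).

*Proof.* Suppose S is unsettled at k, …, k+r−1. For each such j, Lemmas 6.2 and 5.8 give a fact

> Aⱼ ∈ U_{j+1} \ Uⱼ(S) with |Aⱼ| ≤ n_{j+1}.

Call a variable of Aⱼ *light* if its profile is in S, and *heavy* otherwise. Write n = nₖ.

*There are few heavy variables.* Let v be a minimal vector outside S. The set S ∪ {v} is a downset, so it is settled at k by maximality. By Lemma 5.8 there is a fact B + Z′ + Z ∈ Uₖ with at most n atoms, where

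- B is included in Aⱼ;
- Z′ is a sum of stars of profile v;
- Z is an S-padding;
- all these stars have fresh, pairwise disjoint variables.

Suppose more than Nn variables have profile at least v in Aⱼ. We map the stars of Z′ into Aⱼ one at a time, avoiding B and the atoms already used. At most n atoms must be avoided, and they mention at most Nn variables. So some variable of profile at least v occurs in none of them, and its atoms accommodate the next star.

It follows that Aⱼ + Z includes an instance of B + Z′ + Z. Then Aⱼ ∈ Uₖ(S) ⊆ Uⱼ(S), a contradiction.

By Lemma 6.3 there are at most (n+1)^N choices of v. So Aⱼ has at most h = Nn(n+1)^N heavy variables. Rename them so that they lie among fixed variables x₁, …, x_h.

*Light variables can be forgotten.* Obtain Aⱼ° from Aⱼ by replacing every occurrence of a light variable with its own fresh variable. Clearly Aⱼ° ≼ Aⱼ.

For each light variable x, take a star with centre x, with the profile of x in Aⱼ, and with all other variables fresh. Their sum Y is an S-padding that shares no variable with Aⱼ°.

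We have Aⱼ ≼ Aⱼ° + Y. Indeed, the bundle for an atom of Aⱼ consists of its copy in Aⱼ° and, for each light variable in it, the corresponding atom of that variable's star. Therefore Aⱼ° ∈ U_{j+1}(S).

*Counting.* Classify the atoms of Aⱼ° by predicate and arguments, treating all the fresh variables as one blank symbol. There are e ≤ N(h+N+1)^N classes. Let wⱼ ∈ ℕᵉ count the atoms in each class.

If i < j and wᵢ ≤ wⱼ, then Aᵢ° ≼ Aⱼ° ≼ Aⱼ. This gives Aⱼ ∈ U_{i+1}(S) ⊆ Uⱼ(S), which is false. So wₖ, …, w_{k+r−1} is a bad sequence.

Since N ≤ k, we have e ≤ 2^{O(k⁴)}. Put c = 2^{k⁵}. As N is large, c ≥ e, c ≥ n_{k+1} and c + 2 ≤ F_ω(k). Moreover,

> ‖w_{k+i}‖ ≤ N^{3i} n_{k+1} ≤ c^{i+1} ≤ F₂^i(c).

Lemma 6.4 gives

> k + r ≤ F₂^{r+1}(c) ≤ F_{e+3}(c) ≤ F_ω(c+2) ≤ F_{ω+1}(k).

Hence S cannot be unsettled at F_{ω+1}(k). ∎

**Proposition 6.6 (Convergence).** D = Uₖ for k = F_{ω·2}(F_{ω+1}^2(N)).

*Proof.* Put kᵢ = F_{ω+1}^i(N). If {0} is settled at k₀ we are done. Suppose it is unsettled at kᵣ. Applying Lemma 6.3 for i = r, r−1, …, 0, we obtain downsets

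> Sᵣ ⊆ S_{r−1} ⊆ … ⊆ S₀,

where Sᵢ is maximal among those unsettled at kᵢ. By Proposition 6.5, Sᵢ is settled at k_{i+1}. So all the inclusions are strict.

For i < r, choose vᵢ minimal in Sᵢ \ S_{i+1}. It is then a minimal vector outside S_{i+1}. Lemma 6.3 gives

> ‖vᵢ‖ ≤ n_{k_{i+1}} ≤ k_{i+2} = F_{ω+1}^i(k₂).

For i < j, the downset S_{i+1} contains vⱼ but not vᵢ. So v₀, …, v_{r−1} is a bad sequence in ℕᵈ. By Lemma 6.4,

> k_{r+3} ≤ F_{ω+d+2}(k₂) ≤ F_{ω·2}(k₂).

There is therefore a largest such r, and {0} is settled at k_{r+1} ≤ F_{ω·2}(k₂). ∎

**Theorem 6.7 (Complexity).** Provability for tame programs is **F**_{ω·2}-complete. Hardness holds already for monadic LO[∀].

*Proof. Upper bound.* For successive k, tabulate the members of Uₖ with at most nₖ atoms, up to renaming. By Lemma 5.8 this table decides membership in Uₖ. By the proof of that lemma, a fact is in U_{k+1} exactly when it lies above a member of T(Uₖ) with at most N + Nnₖ atoms.

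The next table can thus be found by exhaustive search, in time elementary in k and the input size. The tables also detect when U_{k+1} = Uₖ. Proposition 6.6 bounds the number of stages, so the problem is in **F**_{ω·2}.

*Lower bound.* A configuration of a ν-Petri net is a finite multiset of vectors of natural numbers, indexed by places. A transition picks distinct members uⱼ ≥ inⱼ, for j = 1, …, m. It replaces them by uⱼ − inⱼ + outⱼ, and adds vectors new₁, …, new_q. Coverability asks whether some reachable configuration has distinct members dominating given target vectors. This problem is **F**_{ω·2}-hard (Lazić and Schmitz 2016).

Let ⟨u⟩(x) be the fact containing id(x) and u(π) copies of π(x), for each place π. Translate a transition into the clause

> Σⱼ ⟨inⱼ⟩(xⱼ) ⟜ ∀ȳ.(Σⱼ ⟨outⱼ⟩(xⱼ) + Σⱼ ⟨newⱼ⟩(yⱼ)).

Translate the target vectors tⱼ into Σⱼ ⟨tⱼ⟩(xⱼ) ⟜ ⊤. Encode the initial configuration with distinct constants. Each name carries exactly one id atom, so the xⱼ always receive distinct names. Normal proofs therefore correspond to covering runs. ∎

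**Corollary 6.8.** If P is tame and contains no ⊗, the unmodified bottom-up procedure of BDM terminates on the LO∀ program P♭.

*Proof.* Normal proofs of facts from P♭ are derivations by T, so the provable facts form D. By Proposition 6.6 and Lemma 5.8, finitely many facts generate D under instantiation and weakening. BDM prove that the denotations of their iterates form an increasing chain, closed under these operations, whose union is the set of provable facts. Some iterate therefore contains all the generators. ∎

## 7 The Decidable Extensions of LO

Monadic programs of LO[∀,&,?] need not be tame, since & may occur under ?. A *slice* of a goal is a goal without & obtained by keeping one side of every conjunction.

**Lemma 7.1.** Let P and Δ be affine, and let G be a goal of LO[∀,&,?]. Then ⊢ G, Δ if and only if ⊢ G′, Δ for every slice G′ of G.

*Proof.* See Appendix B. ∎

**Theorem 7.2 (Classification).** Provability for monadic LO[K] without function symbols is decidable if and only if K is included in one of

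> K₁ = {∀, &, ?},  K₂ = {∀, ⊕, ∃, ?},
>
> K₃ = {&, ⊕, ∃, ⊗, ?},  K₄ = {⊕, ∃, ⊗, **1**, !, ?}.

Every decidable case with ∀ ∈ K is **F**_{ω·2}-complete. The case K₄ relies on the decidability of MELL cited in Section 2.

*Proof. If part.* Monadic programs over K₂ are tame. For K₁, replace each body by the conjunction of its slices. The resulting program is tame. It proves the same sequents, by induction on proofs, using Lemma 7.1 at each backchaining step. Theorem 6.7 settles both cases and gives the complexity.

Without ∀, regard the variables of the query as new constants, and add a constant if there is none. Substituting a constant for all remaining free variables makes any proof ground. We may therefore replace the clauses by their finitely many ground instances, and each ∃ by a finite ⊕. For K₃, the resulting propositional program is tame.

For K₄ we must still remove ⊕ and ⊤. Put G° = G for atoms and (?G)° = ?G°. For every other subformula, let G° be a new atom. Replace each body G by G°, and add the following clauses:

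- (G₁ ⊕ G₂)° ⟜ Gᵢ°, for i = 1, 2;
- ⊤° ⟜ **1**, and ⊤° ⅋ A ⟜ ⊤° for every old or new atom A;
- for each other new atom G°, the clause whose head is G° and whose body applies the main connective of G to the translations of its immediate subformulas.

Proofs translate rule by rule. The axiom for ⊤ is simulated by erasing the context, which consists of atoms and ?-goals. Conversely, substituting G for each new atom G° turns every added clause into a theorem of linear logic, which can be cut away. The new program has no additives or quantifiers, so its provability problem is an instance of MELL.

*Only if part.* Suppose K is included in no Kᵢ. If ∀ ∈ K, then K includes one of

> {∀,⊗}, {∀,&,⊕}, {∀,&,∃}, {∀,**1**}, {∀,!}.

If ∀ ∉ K, then K includes {&,**1**} or {&,!}. Theorem 4.1 covers the first three sets. In the absence of ?, the goal !⊤ can replace **1**. Two cases remain, for which we recall the known encodings of counter machines.

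For {∀,**1**}, following Rosa-Velardo and de Frutos-Escrig, assume that the machine empties its counters before halting. Start from ℓ₀, c₁(a), c₂(b), and use:

- increment: ℓ ⅋ cᵢ(x) ⟜ ℓ′ ⅋ cᵢ(x) ⅋ u(x);
- decrement: ℓ ⅋ cᵢ(x) ⅋ u(x) ⟜ ℓ′ ⅋ cᵢ(x);
- zero test: ℓ ⅋ cᵢ(x) ⟜ ℓ″ ⅋ ∀y.cᵢ(y);
- acceptance: halt ⅋ c₁(x) ⅋ c₂(y) ⟜ **1**.

A wrong zero test leaves an atom u(x) that can never be consumed, and this blocks the axiom for **1**.

For {&,**1**}, following Lincoln et al., start from ℓ₀ and use:

- increment: ℓ ⟜ ℓ′ ⅋ uᵢ;
- decrement: ℓ ⅋ uᵢ ⟜ ℓ′;
- zero test: ℓ ⟜ ℓ″ & zᵢ, with zᵢ ⅋ u_{3−i} ⟜ zᵢ and zᵢ ⟜ **1**;
- acceptance: halt ⟜ ⊤.

The branch with zᵢ succeeds exactly when no uᵢ is present. In both encodings, the initial fact is provable if and only if the machine halts. ∎

## 8 Conclusions

Monadic LO∀ is one connective short of a maximal decidable language in our classification. Adding ? leaves its complexity class unchanged, and adding any of ⊕, ∃, ⊗, **1**, ! makes it undecidable. For affine programs, undecidability requires a suspended goal that branches on a subformula with two free variables, and one such goal can be enough. When no such goal occurs, suspended goals may mention any number of names, and verification stays within the complexity class of coverability for ν-Petri nets.

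## Appendix A. Some Notations

**Multisets and vectors.** We write + or a comma for multiset sum, and |A| for cardinality. Vectors are ordered componentwise, and ‖v‖ is the largest entry of v. A sequence is *bad* if there are no i < j with vᵢ ≤ vⱼ.

**Fast-growing functions.** Following Schmitz (2016), and writing superscripts for iteration, we put

> F₀(x) = x + 1,  F_{α+1}(x) = F_α^{x+1}(x),
>
> F_ω(x) = F_{x+1}(x),  F_{ω·2}(x) = F_{ω+x+1}(x).

These functions are strictly increasing, and x < F_α(x) ≤ F_{α+1}(x). For x ≥ 1 we have x³ ≤ F₂(x) ≤ F_{ω+1}(x).

The class **F**_{ω·2} contains the problems decidable in time F_{ω·2}(p(n)), where p is computable within a fixed iterate of some F_α with α < ω·2. Hardness refers to reductions of the same kind as p. Applying an elementary function to the time bound does not change the class (Schmitz 2016, Lemma 4.6).

## Appendix B. Proofs of Some Lemmas

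**Proof of Lemma 3.2.** Substitution, inversion and weakening follow by induction on proofs, renaming eigenvariables where needed.

For inversion, either the goal is principal and its premises are already present, or it lies in the context. In the latter case, invert it in each premise that contains it and repeat the last rule. It cannot lie in the context of a rule for **1** or !.

For weakening, every rule other than those for **1** and ! either is the axiom for ⊤ or can pass additional context to its premises.

To normalize a proof of height h, decompose all goals with main connective ⊤, ⊥, ⅋, & or ∀. By inversion, the remaining sequents have proofs of height at most h. Keep their last rules, and normalize the premises by induction on h. ∎

**Proof of Lemma 5.6.** On meanings, a step of T is either one logical rule, or a backchaining step followed by decomposition of the body. Hence T(D) ⊆ D.

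Conversely, use induction on the height of a proof of the meaning of A. If the last rule is logical, its principal goal is the meaning of an atom [G]θ of A. One of the clauses for [G] has premises whose meanings are the premises of that rule.

If the last rule is backchaining on H ⟜ G, then A = Hθ + C, because only the original predicates have atomic meanings. By inversion, the meanings of all the facts [Γᵢ]θ + C, with fresh eigenvariables, have proofs of smaller height.

In both cases the inductive hypothesis places the finitely many premises in some Tᵏ(∅). So A ∈ T^{k+1}(∅). ∎

**Proof of Lemma 6.4.** Put cᵢ = F_α^i(c). A *face* of dimension t is a subset of ℕᵉ obtained by fixing e − t coordinates. We show by induction on t, for all c ≥ max(e,1):

> if at most c faces of dimension at most t cover the sequence, then c_{r+1} ≤ F_{α+t+1}(c).

The lemma is the case t = e. For t = 0 we have r ≤ c, and the claim follows from the definition of F_{α+1}.

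For the step from t to t + 1, put f = F_{α+t+1}. Let i₁ < … < i_q be the indices at which one of the given faces is entered for the first time, and put i_{q+1} = r. Then q ≤ c and i₁ = 0.

Consider a vector strictly between positions iₚ and i_{p+1}. It lies in a face already entered. Since the sequence is bad, it is smaller than the first vector of that face in some coordinate, and this coordinate is not fixed in the face. By fixing that coordinate as well, we cover the segment with at most

> c · e · c_{iₚ} ≤ (c_{iₚ})³ ≤ c_{iₚ+1}

faces of dimension at most t. The inductive hypothesis, with c_{iₚ+1} in place of c, gives c_{i_{p+1}+1} ≤ f(c_{iₚ+1}). Since c₁ ≤ f(c), we obtain c_{r+1} ≤ f^{q+1}(c) ≤ F_{α+t+2}(c). ∎

**Proof of Lemma 7.1.** Write Gⁿ for n copies of G. We first show:

> ⊢ ?G, Δ if and only if ⊢ Gⁿ, Δ for some n ≥ 0.  (†)

From right to left, use the rules for ?. From left to right, use induction on proofs, allowing any number of marked copies of ?G. Dereliction of a marked copy adds one to n. Contraction and weakening of marked copies leave n unchanged. At & take the maximum and use Lemma 3.2(3), and at ⊗ take the sum. All other rules are repeated. If no marked copy is present, take n = 0.

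Now use induction on the size of G. Atoms, ⊤ and ⊥ are their own slices. The cases ⅋, & and ∀ follow from invertibility. It remains to treat ?G.

If ⊢ ?G, Δ, then ⊢ Gⁿ, Δ for some n. Applying the inductive hypothesis n times gives ⊢ (G′)ⁿ, Δ for every slice G′ of G. So ⊢ ?G′, Δ.

Conversely, suppose ⊢ ?G′, Δ for each of the m slices G′ of G. By (†) and weakening, a single n satisfies ⊢ (G′)ⁿ, Δ for all of them. Any multiset of mn slices contains n equal ones, and so is provable together with Δ. Applying the inductive hypothesis mn times gives ⊢ G^{mn}, Δ. By (†), ⊢ ?G, Δ. ∎

## References

Andreoli, J.-M. 1992. Logic programming with focusing proofs in linear logic. *Journal of Logic and Computation* 2(3).

Andreoli, J.-M. and Pareschi, R. 1991. Linear objects: logical processes with built-in inheritance. *New Generation Computing* 9.

Bizière, C., Leroux, J. and Sutre, G. 2026. Solving the reachability problem for branching vector addition systems via semilinear inductive invariants. arXiv:2607.09558.

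Bozzano, M., Delzanno, G. and Martelli, M. 2004. Model checking linear logic specifications. *Theory and Practice of Logic Programming* 4. arXiv:cs/0309003.

de Groote, P., Guillaume, B. and Salvati, S. 2004. Vector addition tree automata. In *LICS 2004*.

Di Cosmo, F., Mal, S. and Prince, T. 2026. The complexity of coverability-like problems in elementary object systems: data-nets to the rescue. arXiv:2608.29764.

Durgin, N., Lincoln, P., Mitchell, J. and Scedrov, A. 1999. Undecidability of bounded security protocols. In *Workshop on Formal Methods and Security Protocols*.

Figueira, D., Figueira, S., Schmitz, S. and Schnoebelen, P. 2011. Ackermannian and primitive-recursive bounds with Dickson's Lemma. In *LICS 2011*. arXiv:1007.2989.

Hodkinson, I., Wolter, F. and Zakharyaschev, M. 2000. Decidable fragments of first-order temporal logics. *Annals of Pure and Applied Logic* 106.

Kopylov, A. P. 1995. Decidability of linear affine logic. In *LICS 1995*.

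Kripke, S. 1962. The undecidability of monadic modal quantification theory. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 8.

Lazić, R. and Schmitz, S. 2016. The complexity of coverability in ν-Petri nets. In *LICS 2016*, 467–476.

Lazić, R. and Schmitz, S. 2021. The ideal view on Rackoff's coverability technique. *Information and Computation* 277.

Lincoln, P., Mitchell, J., Scedrov, A. and Shankar, N. 1992. Decision problems for propositional linear logic. *Annals of Pure and Applied Logic* 56.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Rosa-Velardo, F. and de Frutos-Escrig, D. 2011. Decidability and complexity of Petri nets with unordered data. *Theoretical Computer Science* 412.

Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8(1). arXiv:1312.5686.

University of Pennsylvania, Department of Mathematics. n.d. Seminar abstract on the undecidability of monadic linear and affine logic. math.upenn.edu/node/6894.
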